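# The computational value of ambiguous training data

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotators often mark difficult samples as *ambiguous* (A) instead of positive (P) or negative (N). We ask when such samples make it possible to learn an accurate linear classifier efficiently, with no assumption on the input distribution or the margin. We answer this question for every annotator model that is specified pointwise and treats the two classes symmetrically. Matching the risk of the true classifier has polynomial complexity, quasi-polynomial complexity, or complexity at least $2^{\Omega(\sqrt d)}$ in dimension $d$, and a simple geometric criterion decides which. The lower bounds hold for statistical query learners. In particular, arbitrary adversarial label noise can be handled to excess risk $\varepsilon$ in time $d^{O(\log d\log(1/\varepsilon))}$ if wrong and correct labels turn into A labels at two different rates. If the rates are equal, or if the A samples are discarded or randomly relabeled, the exponential lower bound applies. All upper bounds come from one method, which needs no knowledge of the rates and satisfies a risk bound for every distribution.

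## 1 Introduction

Linear classifiers are easy to learn from clean labels. With arbitrary label noise they remain learnable from few samples, but the computation is believed to be intractable (Daniely, 2016; Tiegel, 2023).

In practice, annotators can report that a sample is hard to label. Otani et al. (2020) formulated *classification with ambiguous data* (CAD), in which training samples are labeled P, N or A and test samples are classified only as P or N. Their central question was whether the A samples can improve the binary classifier. They trained a classifier together with a rejector, calibrated a convex surrogate loss, and observed gains on some datasets but not on others. They also found that randomly relabeling the A samples reproduces a special case of their risk.

The goal of this paper is to determine when A samples help and by how much. Empirical risk minimization already competes with every linear classifier from $O(d/\varepsilon^2)$ samples without using them. We therefore study their effect on computation.

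Several related settings have been analyzed. Annotator abstentions can reduce the number of queries in active learning (Yan et al., 2016), and confidence scores have been used against instance-dependent noise (Berthon et al., 2021). These works do not address the computational hardness of noisy linear classification. In classification with reject option (Cortes et al., 2016), it is the learner that abstains, and the training labels are binary. Table 1 compares known guarantees for binary labels with ours.

**Table 1.** Distribution-free guarantees. Here $f$ is the true linear classifier, $R$ is the risk, $\pi_0(x)$ is the probability of an A label at $x$, and $\alpha$ is its mean. The constants $\kappa$ and $J$ are fixed.

| Method | Labels | Probability of a wrong label | Risk | Time |
|---|---|---|---|---|
| Blum et al. (1998) | P, N | constant, below $1/2$ | $R(f)+\varepsilon$ | polynomial |
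| Diakonikolas et al. (2019) | P, N | at most $\beta<1/2$ | $\beta+\varepsilon$ | polynomial |
| Esfandiari and Hajiaghayi (2026), Boolean inputs | P, N | arbitrary | $R(f)+\varepsilon$ | $2^{O(d/\log\log d)}$ |
| Theorem 2 | P, A, N | arbitrary; wrong and correct labels become A at different rates | $R(f)+\varepsilon$ | $d^{O(\log d\log(1/\varepsilon))}$ |
| Theorem 1(a) | P, A, N | at most $\beta+\kappa\pi_0(x)$ | $\beta+\kappa\alpha+\varepsilon$ | $d^{O(\log d\log(1/\varepsilon))}$ |
| Theorem 1(c) | P, A, N | the same, with $\kappa\ge0$ | $\beta+O(d^{1/J})\alpha+\varepsilon$ | polynomial |

Our method partitions the input space until, within each cell, none of the three labels is correlated with a low-degree polynomial of suitably normalized features. It then predicts by majority in each cell. With binary labels, this could not compete with $f$, because low-degree polynomials approximate the sign function poorly. With informative A labels, it suffices to have a nonnegative polynomial whose weight lies almost entirely on *one* side of the decision boundary. We show that polylogarithmic degree is enough for this. We then prove lower bounds that classify all annotator models into three groups.

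Section 2 reviews supervised classification with noisy labels. Section 3 describes the method and its guarantee. Section 4 classifies the annotator models, and Section 5 concludes. Proofs are in the appendices.

## 2 Supervised classification

In this section, we fix notation and recall what is known for binary labels.

### 2.1 Formulation

The input $X$ has an arbitrary distribution whose support $\mathcal X\subset\mathbb Z^d$, $d\ge2$, consists of points with at most $B$ bits per coordinate. The coordinates may be discretized values of basis functions. Put $D=d+1$ and $\tilde x=(x,1)$. A *halfspace* is a classifier $f(x)=\operatorname{sign}(w\cdot\tilde x)$, with $\operatorname{sign}(0)=1$. Since $\mathcal X$ is finite, we may perturb the intercept so that $w\cdot\tilde x\neq0$ on $\mathcal X$.

For a label $Y$, the risk of a classifier $h:\mathcal X\to\{1,-1\}$ is
$$R(h)=\Pr(Y=-h(X)).$$
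The learned classifier need not be a halfspace.

### 2.2 Learning with label noise

Let $\eta_f(x)=\Pr(Y=-f(x)\mid X=x)$, so that $R(f)=\mathbb E\eta_f(X)$. Under Massart noise, meaning $\eta_f\le\beta<1/2$, risk $\beta+\varepsilon$ is attainable in polynomial time (Diakonikolas et al., 2019). Even in this case, risk $R(f)+\varepsilon$ has superpolynomial statistical query complexity (Chen et al., 2020; Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022). For unrestricted $\eta_f$, we know of no algorithm with quasi-polynomial running time.

## 3 Classification with ambiguous data

In this section, we formulate CAD, prepare two lemmas, and present the method.

### 3.1 Formulation

Now let $Y\in\{1,0,-1\}$, where $0$ is the A label. Write $\pi_y(x)=\Pr(Y=y\mid X=x)$, abbreviate $\pi_{\pm1}$ to $\pi_\pm$, and let $\alpha=\Pr(Y=0)$. The definitions of $R$ and $\eta_f$ are unchanged. The test error of Otani et al. (2020), which is measured on P and N samples only, equals $R(h)/(1-\alpha)$.

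The idea that errors are accompanied by ambiguity is expressed by the inequality
$$\eta_f(x)\le\beta+\kappa\pi_0(x)\qquad\text{for all }x\in\mathcal X. \tag{1}$$
For every distribution, every $f$ and every real $\kappa$, this holds with a suitable $\beta$. The case $\kappa=0$, $\beta<1/2$ includes Massart noise. In general, (1) allows regions where the correct label never appears, so $f$ need not be the Bayes classifier.

### 3.2 Normalized features and one-sided weights

The first lemma is a consequence of the Forster transform (Forster, 2002), in the algorithmic form of Diakonikolas et al. (2021). Its proof is in Appendix A.

**Lemma 1.** *From $\operatorname{poly}(d,\log(1/\delta))$ independent points of any distribution on $\mathcal X$, one can compute a map $z:\mathcal X\to[-1,1]^D$ that has the following property with probability at least $1-\delta$. For every halfspace $f$ there is a vector $u$ with $\|u\|_1=1$ such that $t(x)=u\cdot z(x)$ satisfies*
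$$f(x)t(x)=|t(x)|\le1\quad\text{for all }x,\qquad \mathbb E\,t(X)^2\ge(2D)^{-2}. \tag{2}$$
*Computing and evaluating $z$ takes time $\operatorname{poly}(d,B,\log(1/\delta))$.*

Property (2) gives no margin, since most points may still lie arbitrarily close to the boundary. Nevertheless, it yields a low-degree weight concentrated on one side. For a univariate polynomial $W$, let $\|W\|$ be the sum of the absolute values of its coefficients. The next lemma is proved in Appendix B.

**Lemma 2.** *Let $t$ be a random variable with $|t|\le1$ and $\mathbb Et^2\ge(2D)^{-2}$. Let $k\ge2$ be even and let $K\ge2+k\lceil\log_2(2D)\rceil$. There are a sign $s\in\{1,-1\}$ and a nonzero polynomial $W\ge0$ of degree at most $K$ such that*
$$\mathbb E[W(t)1_{st\le0}]\le4(2/3)^k\,\mathbb EW(t),\qquad \|W\|\le2(2D)^K\,\mathbb EW(t).$$

Lemma 2 is an averaged counterpart of Newman's (1964) rational approximation, which Klivans and Servedio (2008) used to learn intersections of halfspaces with a margin. Concentrating a variable by reweighting with its powers appears in Barak et al. (2017). Squared polynomials serve as certificates for Tsybakov noise under well-behaved marginals in Diakonikolas et al. (2020). Alman et al. (2026) and Lu (2026) find nearly one-sided regions after a Forster transform by using random caps, at a cost exponential in $\sqrt d$.

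### 3.3 Proposed method

We use the multicalibration procedure of Hébert-Johnson et al. (2018) on all three labels, and recompute the features within every cell. Using one such predictor for many objectives follows Gopalan et al. (2022).

The inputs are a degree $K$ and parameters $\varepsilon,\delta\in(0,1/2]$. Set
$$\tau=\frac{\varepsilon}{10(2D)^K},\qquad \theta=\frac1{\lceil6/\tau\rceil},\qquad \Gamma=[0,1]\cap\frac{\theta^2}2\mathbb Z,\qquad \omega=\frac{\varepsilon}{12|\Gamma|^3}.$$
The method maintains a predictor $g=(g_+,g_0,g_-):\mathcal X\to\Gamma^3$, initially zero. Its level sets are called *cells*. The following steps are repeated at most $T=\lfloor2/(\omega\theta^2)\rfloor+1$ times.

1. Draw a fresh batch of samples, of the size specified in Appendix C.1. Call a cell *heavy* if it contains at least a fraction $2\omega$ of the batch.
2. For each heavy cell $C=\{x:g(x)=v\}$, use half of its samples to compute a map $z_C$ by Lemma 1. Use the other half to estimate
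$$c(C,y,\phi)=\mathbb E\big[(1_{Y=y}-v_y)\,\phi(z_C(X))\mid X\in C\big]$$
for every label $y$ and every monomial $\phi$ of degree at most $K$, including $\phi=1$.
3. If all estimates have absolute value at most $2\theta$, stop.
4. Otherwise choose a violating triple $(C,y,\phi)$, and let $\sigma$ be the sign of its estimate. On $C$, replace $g_y(x)$ by $v_y+\sigma\theta\phi(z_C(x))$, clipped to $[0,1]$ and rounded to the nearest point of $\Gamma$.

The output is $h=\operatorname{sign}(g_+-g_-)$. Like the rejector of Otani et al. (2020), the component $g_0$ affects the classifier only indirectly, here by shaping the cells. The guarantee below is proved in Appendix C.

**Theorem 1.** *Training and prediction take time $\operatorname{poly}(d^K,1/\varepsilon,B,\log(1/\delta))$, and the sample size does not depend on $B$. For every distribution of $(X,Y)$, with probability at least $1-\delta$, the following hold simultaneously for all halfspaces $f$ and all real $\beta,\kappa$ that satisfy (1).*

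*(a) Let $k$ be the least even integer with $(2/3)^k\le\varepsilon/16$. If $K\ge2+k\lceil\log_2(2D)\rceil$, then*
$$R(h)\le\beta+\kappa\alpha+(1+|\kappa|)\varepsilon. \tag{3}$$

*(b) If $K\ge2$ and, in addition, $\beta+\kappa\pi_0(x)\le\pi_{f(x)}(x)$ for all $x$, then (3) holds.*

*(c) If $\kappa\ge0$ and $K\ge2J+2$ for an integer $J\ge1$, then*
$$R(h)\le\beta+(\kappa+\tfrac12)(2D)^{1/J}\alpha+(1+\kappa)\varepsilon.$$

Part (a) needs only $K=O(\log d\log(1/\varepsilon))$. When (1) is an equality, $\beta+\kappa\alpha=R(f)$, so the method matches the true classifier.

The inequality is useful as well. Suppose that an annotator errs in an arbitrary way, but replaces each wrong label by A with probability at least $\rho>0$, and may also replace correct labels at will. Then (1) holds with $\beta=0$ and $\kappa=(1-\rho)/\rho$. The risk is then at most $\kappa\alpha+\varepsilon/\rho$, with no factor depending on $d$.

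## 4 Complexity of annotator models

In this section, we determine for which annotators the risk $R(f)+\varepsilon$ is efficiently attainable.

### 4.1 Annotator models

Let $\mu=\pi_+-\pi_-$. Then
$$R(h)=\tfrac12\big(1-\alpha-\mathbb E[h(X)\mu(X)]\big). \tag{4}$$
The annotator's behavior at $x$ is described by the *ambiguity* $a=\pi_0(x)$ and the *reliability* $m=f(x)\mu(x)$. The reliability is the probability of a correct label minus that of a wrong one, so $\eta_f(x)=(1-a-m)/2$.

An *annotator model* is any set
$$\mathcal A\subseteq\{(a,m):0\le a\le1,\ |m|\le1-a\}.$$
A distribution *follows $\mathcal A$ with halfspace $f$* if $(\pi_0(x),f(x)\mu(x))\in\mathcal A$ for all $x$. The point of $\mathcal A$ may depend on $x$ arbitrarily. We assume that $\mathcal A$ has a point with $m>0$. Otherwise, by (4), a constant classifier is at least as good as $f$.

We call $\mathcal A$ *affine* if it is contained in the graph of an affine function $m=\ell(a)$. Here are two examples.

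**Guessing annotator.** On an arbitrary mixed region, the annotator answers A with probability $r\in(0,1)$ and otherwise tosses a fair coin. Elsewhere the labels are correct. Then $\mathcal A=\{(0,1),(r,0)\}$. The toy dataset of Otani et al. (2020) has this form.

**Erring annotator.** A provisional binary label is wrong with an arbitrary probability $e(x)\in[0,1]$. It is then replaced by A with probability $\rho_1<1$ if it is wrong and $\rho_0<1$ if it is correct. Then $\mathcal A$ is the segment from $(\rho_0,1-\rho_0)$ to $(\rho_1,\rho_1-1)$. It is affine exactly when $\rho_0\ne\rho_1$.

### 4.2 Statistical query setting

A statistical query (SQ) learner (Kearns, 1998) accesses the labels by asking for expectations $\mathbb E\varphi(X,Y)$ with $|\varphi|\le1$. It has *complexity* $N$ if it makes at most $N$ adaptive queries and tolerates arbitrary errors of size $1/N$ in the answers. We also allow it unlimited unlabeled points and unlimited computation.

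It *learns $\mathcal A$* if it outputs $h$ with $R(h)\le R(f)+\varepsilon$, with probability at least $2/3$, whenever the distribution follows $\mathcal A$ with $f$. Our method can be run as such a learner (Appendix C.1), so the upper and lower bounds below apply to the same model.

### 4.3 Results

The following classification is proved in Appendix D. Constants may depend on $\mathcal A$, and factors $\operatorname{poly}(B)$ are omitted from running times. The lower bounds hold for all sufficiently large $d$ and all $1/d\le\varepsilon\le\varepsilon_0(\mathcal A)$.

**Theorem 2.** *Every annotator model $\mathcal A$ falls into exactly one of three cases.*

1. *$\mathcal A$ is affine and $m\ge0$ on $\mathcal A$. Then it is learnable with time and SQ complexity $\operatorname{poly}(d,1/\varepsilon)$.*
2. *$\mathcal A$ is affine and has a point with $m<0$. Then it is learnable with time and SQ complexity $d^{O(\log d\log(1/\varepsilon))}$, and every SQ learner has complexity $d^{\Omega(\log(1/\varepsilon))}$.*
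3. *$\mathcal A$ is not affine. Then every SQ learner has complexity $2^{\Omega(\min\{\sqrt d,\ \varepsilon^{-2}\})}$.*

At $\varepsilon=1/d$ the three cases are separated: the complexity is polynomial, between $d^{\Omega(\log d)}$ and $d^{O(\log^2d)}$, or at least $2^{\Omega(\sqrt d)}$. The guessing annotator is in case 1, where $f$ is the Bayes classifier. The erring annotator is in case 2 if $\rho_0\ne\rho_1$ and in case 3 otherwise.

### 4.4 Discussions

There are two standard ways to reduce CAD to binary classification: discard the A samples, or relabel them by fair coin tosses. Appendix E shows that both destroy the computational gain.

**Corollary 1.** *If $m$ is not constant on $\mathcal A$, the lower bound of case 3 holds for every SQ learner that is run on the randomly relabeled distribution. If $m/(1-a)$ is not constant on the points of $\mathcal A$ with $a<1$, it holds for every SQ learner that is run on the distribution of the P and N samples.*

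Both conditions hold for both examples. For the guessing annotator, keeping the A labels therefore reduces the complexity at $\varepsilon=1/d$ from $2^{\Omega(\sqrt d)}$ to $\operatorname{poly}(d)$. This is consistent with the equivalence found by Otani et al. (2020), which concerns one risk functional. Random relabeling preserves $\mu$ but loses $\pi_0$, and our method uses both.

Case 3 also shows a limitation. Even if the ambiguity determines the reliability through a known function, matching $R(f)$ is hard unless that function is affine. For such annotators Theorem 1 still applies, with any affine upper bound on the error rate.

## 5 Conclusion

We showed that ambiguous labels can reduce the complexity of distribution-free linear classification from exponential in $\sqrt d$ to quasi-polynomial or polynomial. We also identified exactly the annotator models for which the risk of the true classifier can be matched at such cost.

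Several questions remain. In case 2, the exponents of the two bounds differ by a factor $\log d$, and we do not know whether polynomial time is possible for constant $\varepsilon$. The lower bounds concern SQ learners only. Finally, we have not optimized the exponents in the running time, and a practical implementation is left for future work.

## A Proof of Lemma 1

We use the algorithmic generalized Forster transform of Diakonikolas et al. (2021, Theorem 1.4). Given a list of nonzero integer points in $\mathbb R^D$, it finds in polynomial time a nonzero subspace $V$ containing at least a fraction $\dim V/D$ of them, and an invertible linear map $A:V\to V$. Over the listed points $\tilde x\in V$, the second moment matrix of $A\tilde x/\|A\tilde x\|_2$ is within any prescribed inverse-polynomial spectral distance of $I_V/\dim V$. We take the distance to be $1/(2D)$.

Apply this to the homogenized sample. For a unit vector $u\in V$, let $F_u(x)=(u\cdot A\tilde x)^2/\|A\tilde x\|_2^2$ if $\tilde x\in V$, and $F_u(x)=0$ otherwise. The sample mean of $F_u$ is at least
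$$\frac{\dim V}{D}\cdot\frac1{2\dim V}=\frac1{2D}.$$

For $\lambda\in[0,1]$, the set $\{F_u>\lambda\}$ is defined by two quadratic inequalities, one of which is $\operatorname{dist}(\tilde x,V)^2\le0$. All such sets, over all $V,A,u,\lambda$, form a class of VC dimension $O(D^2)$. With $O(D^4+D^2\log(1/\delta))$ samples, their empirical and true probabilities all differ by at most $1/(4D)$, with probability at least $1-\delta$. Integrating over $\lambda$ gives $\mathbb EF_u\ge1/(4D)$ for every unit $u\in V$.

Define $z(x)=A\tilde x/\|A\tilde x\|_\infty$ if $\tilde x\in V$, and $z(x)=0$ otherwise. Let $f$ have weight vector $w$. The functional $v\mapsto w\cdot v$ is nonzero on $V$, because $V$ contains a sample point. Hence there is $u\in V$ with $\|u\|_1=1$ such that $u\cdot Av$ is a fixed positive multiple of $w\cdot v$ on $V$. This gives $ft=|t|\le1$. Since $\|u\|_2^2\ge1/D$ and $\|A\tilde x\|_\infty\le\|A\tilde x\|_2$, we also get $\mathbb Et^2\ge1/(4D^2)$. ∎

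## B Proof of Lemma 2

For integers $p\ge2$, let $b_p=\mathbb E|t|^p$ and $r_p=b_{p+1}/b_p$. The Cauchy–Schwarz inequality shows that $r_p$ is nondecreasing. Jensen's inequality gives $b_p\ge b_2^{p/2}$. Therefore
$$b_p\ge(2D)^{-p},\qquad (2D)^{-1}\le r_2\le r_3\le\dots\le1. \tag{5}$$

Let $J=\lceil\log_2(2D)\rceil$. The product of the $J$ ratios $r_{2+(j+1)k}/r_{2+jk}$, $0\le j<J$, is at most $2D\le2^J$. So there is an even $p\ge2$ with $p+k\le K$ and $r_{p+k}\le2r_p$. Writing $r=r_p$, we obtain
$$b_pr^i\le b_{p+i}\le b_p(2r)^i\qquad(0\le i\le k).$$

For $s=\pm1$, define
$$W_s(t)=t^p(2r+st)^k\ge0.$$
By the binomial theorem,
$$\sum_{s=\pm1}\mathbb E[W_s(t)1_{st>0}]=\mathbb E\big[|t|^p(2r+|t|)^k\big]\ge b_p(3r)^k.$$
Choose $s$ with $\mathbb EW_s(t)\ge\frac12b_p(3r)^k$. On the other side of zero,
$$\mathbb E[W_s(t)1_{st\le0}]\le\mathbb E\big[|t|^p(2r-|t|)^k\big]\le b_p(2r)^k+b_{p+k}\le2b_p(2r)^k.$$
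Dividing gives the first claim. For the second, $\|W_s\|=(1+2r)^k\le3^k$, while (5) gives $\mathbb EW_s(t)\ge\frac123^k(2D)^{-K}$. ∎

## C Proof of Theorem 1

### C.1 Termination and cost

Call a round *good* if the following three conditions hold:

- every cell frequency is within $\omega$ of the probability of the cell;
- the conclusion of Lemma 1 holds for the conditional distribution on every heavy cell;
- every estimate in step 2 has error at most $\theta$.

Given the earlier rounds, the cells are fixed, and there are at most $|\Gamma|^3$ of them. Given also the cell of each new sample, the samples in a cell are independent draws from its conditional distribution. There are at most $(D+1)^K$ monomials, each bounded by one. By Lemma 1, Hoeffding's inequality and a union bound, a batch of size $\operatorname{poly}(D,K,1/\theta,1/\omega,\log(T/\delta))$ makes a round good with probability at least $1-\delta/T$. From now on, assume that all rounds are good. This event does not depend on $f$, $\beta$ or $\kappa$.

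Consider the potential $\sum_y\mathbb E(1_{Y=y}-g_y(X))^2$, which starts at 1. At an update we have $\sigma c(C,y,\phi)\ge\theta$ and $\Pr(C)\ge\omega$. Before clipping and rounding, the conditional potential on $C$ changes by at most $-2\theta\sigma c+\theta^2\le-\theta^2$. Clipping cannot increase it. Rounding moves $g_y$ by at most $\theta^2/4$ and so adds at most $\theta^2/2$. Each update thus lowers the potential by at least $\omega\theta^2/2$, and the method stops in step 3 within $T$ rounds.

The predictor is evaluated by replaying the updates, which gives the stated time bound. Labels are used only to estimate $c(C,y,\phi)$. This number is a bounded expectation divided by $\Pr(C)\ge\omega$, so two statistical queries of tolerance $\theta\omega/4$ determine it to within $\theta$. The SQ complexity is therefore $\operatorname{poly}(d^K,1/\varepsilon)$.

### C.2 The risk in a heavy cell

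Fix a heavy cell $C=\{g=v\}$ of the last round. In this subsection, expectations are conditional on $X\in C$, and a bar denotes the conditional mean. Let $t$ be given by Lemma 1, and put
$$\nu=\min(\bar\pi_+,\bar\pi_-),\qquad L=1+|\kappa|.$$

All $|c(C,y,\phi)|$ are at most $3\theta$. Taking $\phi=1$ gives $|\bar\pi_y-v_y|\le3\theta$. It follows that $|\mathbb E[(\pi_y-\bar\pi_y)\phi(z_C)]|\le6\theta\le\tau$, and that the conditional risk of $h$ is at most $\nu+\tau$.

Since $\|u\|_1=1$, each power $t^i$ is a combination of monomials in $z_C$ whose absolute coefficients sum to at most one. Hence, for every polynomial $W$ of degree at most $K$,
$$\big|\mathbb E[(\pi_y-\bar\pi_y)W(t)]\big|\le\tau\|W\|. \tag{6}$$
For $s=\pm1$, define $e_s=\pi_{-s}-\beta-\kappa\pi_0$, and let $\gamma=\min_s\bar e_s=\nu-\beta-\kappa\bar\pi_0$. By (6),
$$\big|\mathbb E[(e_s-\bar e_s)W(t)]\big|\le L\tau\|W\|. \tag{7}$$

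**Part (a).** By (1), $e_s\le0$ where $f=s$. Where $f=-s$, we have $e_s=e_{-s}+\pi_{-s}-\pi_s\le1$. Thus $e_s\le1_{st\le0}$ everywhere. Take $s$ and $W$ from Lemma 2. By (7),
$$\bar e_s\,\mathbb EW(t)\le\mathbb E[W(t)1_{st\le0}]+L\tau\|W\|\le\Big(\frac\varepsilon4+\frac{L\varepsilon}5\Big)\mathbb EW(t).$$
Since $\mathbb EW(t)>0$, we get $\gamma\le L\varepsilon/2$.

**Part (b).** We again show that $\gamma\le L\varepsilon/2$, and may assume $\gamma>0$. Let
$$Z=\frac{e_-}{\bar e_-}-\frac{e_+}{\bar e_+}=\frac{e_--\bar e_-}{\bar e_-}-\frac{e_+-\bar e_+}{\bar e_+}.$$
By (7), $\mathbb E[Zt]\le2L\tau/\gamma$. The two-sided assumption says that $e_s\le0\le e_{-s}$ where $f=s$. Therefore
$$Zt=|t|\Big(\frac{|e_-|}{\bar e_-}+\frac{|e_+|}{\bar e_+}\Big)\ge\frac{t^2e_+}{\bar e_+}.$$
Applying (7) again gives $\mathbb E[Zt]\ge\mathbb Et^2-L\tau/\gamma$. Hence $\gamma\le3L\tau(2D)^2\le L\varepsilon/2$.

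**Part (c).** Let $\Lambda=(2D)^{1/J}$ and use the notation of Appendix B. By (5), $\prod_{j=1}^Jr_{2j+1}/r_{2j}\le2D$. So some odd $p\in[3,2J+1]$ satisfies $r_p\le\Lambda r_{p-1}$. With $r=r_{p-1}$, the arithmetic–geometric mean inequality gives
$$|t|^p\le U(t):=\tfrac12\big(rt^{p-1}+r^{-1}t^{p+1}\big).$$
Here $\mathbb EU(t)=\frac12b_p(1+r_p/r_{p-1})\le\Lambda b_p$ and $\|U\|\le2D$. By (6),
$$\mathbb E[\pi_0|t|^p]\le\Lambda\bar\pi_0b_p+2D\tau. \tag{8}$$

Now let $Z=\bar\pi_-\pi_+-\bar\pi_+\pi_-$. It equals $\bar\pi_-(\pi_+-\bar\pi_+)-\bar\pi_+(\pi_--\bar\pi_-)$, so (6) gives $\mathbb E[Zt^p]\le\tau$. Using $\pi_{f}=1-\pi_0-\eta_f$, $\nu\le1/2$ and (1), we have pointwise
$$fZ=\bar\pi_{-f}(1-\pi_0)-(\bar\pi_++\bar\pi_-)\eta_f\ge\nu(1-\pi_0)-\eta_f\ge\nu-\beta-(\kappa+\tfrac12)\pi_0.$$
Since $p$ is odd, $Zt^p=fZ|t|^p$. Multiply the last display by $|t|^p$, take expectations, apply (8), and divide by $b_p\ge(2D)^{-p}$. This gives
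$$\nu-\beta-(\kappa+\tfrac12)\Lambda\bar\pi_0\le\big(1+(\kappa+\tfrac12)2D\big)\tau(2D)^p\le L\tau(2D)^{p+1}\le L\varepsilon/2.$$

### C.3 Summing over cells

Let $\kappa'=\kappa$ in parts (a) and (b), and $\kappa'=(\kappa+\frac12)\Lambda$ in part (c). On every heavy cell, the conditional risk is at most $\beta+\kappa'\bar\pi_0+L\varepsilon/2+\tau$.

On every other cell, it is at most $\beta+\kappa'\bar\pi_0+1$, because (1) implies $\beta+\kappa'\bar\pi_0\ge0$. These cells have total probability at most $3\omega|\Gamma|^3=\varepsilon/4$. Averaging over all cells,
$$R(h)\le\beta+\kappa'\alpha+L\varepsilon/2+\tau+\varepsilon/4\le\beta+\kappa'\alpha+L\varepsilon. \qquad ∎$$

## D Proof of Theorem 2

### D.1 Upper bounds

If $\mathcal A$ is affine, then $\eta_f=(1-\pi_0-\ell(\pi_0))/2$. So (1) holds with equality for constants $\beta,\kappa$ determined by $\mathcal A$, and $\beta+\kappa\alpha=R(f)$. Theorem 1(a), with accuracy $\varepsilon/(1+|\kappa|)$, gives the upper bound in case 2. In case 1 we also have $\pi_f=\eta_f+m\ge\beta+\kappa\pi_0$, so Theorem 1(b) applies with $K=2$.

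### D.2 A criterion for lower bounds

We use the standard orthogonality argument (Blum et al., 1994; Szörényi, 2009), preceded by a rounding step that handles nonconvex $\mathcal A$. Inputs are uniform on $\{1,-1\}^n$, embedded injectively in $\mathbb Z^d$. Write $\langle\xi,\xi'\rangle=\mathbb E[\xi(X)\xi'(X)]$.

**Lemma 3.** *Let $M$ exceed a sufficiently large absolute constant, with $100/\varepsilon^2\le M\le2^{n/4}$. Suppose there are halfspaces $f_i$ on $\mathbb Z^d$, functions $a_i,\mu_i$ for $1\le i\le M$, and constants $\bar a\in[0,1]$, $\bar\mu\in[-1,1]$ such that:*

1. *$(a_i(x),f_i(x)\mu_i(x))$ lies in the convex hull of $\mathcal A$ for all $i$ and $x$;*
2. *$|\langle a_i-\bar a,a_j-\bar a\rangle|$ and $|\langle\mu_i-\bar\mu,\mu_j-\bar\mu\rangle|$ are at most $1/(2M)$ for $i\ne j$;*
3. *$\langle f_i,\mu_i\rangle\ge|\bar\mu|+4\varepsilon$ for all $i$.*

*Then every SQ learner for $\mathcal A$ with accuracy $\varepsilon$ has complexity greater than $M^{1/4}$.*

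*Proof.* Independently for each $(i,x)$, replace the point in condition 1 by a random point of $\mathcal A$ with that mean. Each of the $M^2$ inner products in conditions 2 and 3 becomes an average of $2^n$ independent terms in $[-4,4]$, with unchanged expectation. By Hoeffding's inequality, it moves by more than $1/(2M)$ with probability at most
$$2\exp\big(-2^n/(128M^2)\big)\le2e^{-M^2/128}.$$
We can therefore fix an outcome for which the points lie in $\mathcal A$, condition 2 holds with $1/M$, and condition 3 holds with $3\varepsilon$. Let $P_i$ be the distribution with $\pi_0=a_i$ and $\mu=\mu_i$. It follows $\mathcal A$ with $f_i$.

Let $(\xi_i)$ be either of the families $(a_i-\bar a)$ and $(\mu_i-\bar\mu)$. Its Gram matrix has diagonal entries at most 4 and off-diagonal absolute row sums at most 1. Hence, for every function $\chi$,
$$\sum_i\langle\chi,\xi_i\rangle^2\le5\langle\chi,\chi\rangle. \tag{9}$$

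Under $P_i$, a query $\varphi$ has expectation $\mathbb E\varphi_0+\langle\varphi_1,a_i\rangle+\langle\varphi_2,\mu_i\rangle$, where
$$\varphi_0=\frac{\varphi(\cdot,1)+\varphi(\cdot,-1)}2,\qquad\varphi_1=\varphi(\cdot,0)-\varphi_0,\qquad\varphi_2=\frac{\varphi(\cdot,1)-\varphi(\cdot,-1)}2.$$
Its *default answer* is obtained by replacing $a_i,\mu_i$ with $\bar a,\bar\mu$. Since $|\varphi_1|\le2$ and $|\varphi_2|\le1$, inequality (9) shows that the default answer has error above $1/N$ for at most $100N^2$ indices $i$. Let the oracle for $P_i$ return the default answer when it is valid, and the exact expectation otherwise.

Suppose $N\le M^{1/4}$. Fix the learner's random choices and unlabeled points, whose distribution does not depend on $i$. Let $h$ be its output under default answers. For all but $100N^3$ indices, its output on $P_i$ is $h$. By (9), for all but $5/\varepsilon^2$ indices we have $\langle h,\mu_i\rangle<|\bar\mu|+\varepsilon$, and then (4) gives $R(h)>R(f_i)+\varepsilon$.

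The learner thus succeeds for at most $100M^{3/4}+M/20<M/2$ indices. Averaging over its randomness, it succeeds with probability below $1/2$ on some $P_i$. ∎

### D.3 The lower bound in case 2

Here $m$ takes both signs on $\mathcal A$. Its convex hull therefore contains a segment $\{(a_0+\lambda m,m):|m|\le\Delta\}$ with $\Delta>0$. Let $k=2j+1$ be the largest odd integer with $3^k\le\Delta/(2\varepsilon)$.

We first construct a function $Q$ on $\{1,-1\}^k$ that vanishes where the majority $\operatorname{Maj}(x)$ is $-1$, and satisfies
$$|Q|\le3^k,\qquad\mathbb E[Q\phi]=\mathbb E\phi\quad\text{for every polynomial }\phi\text{ of degree at most }j. \tag{10}$$
Let $x^I$ be the point that equals $-1$ exactly on $I$. By Möbius inversion,
$$\phi(x)=\sum_{|H|\le j}c_H\prod_{i\in H}\frac{1-x_i}2,\qquad c_H=\sum_{I\subseteq H}(-1)^{|H|-|I|}\phi(x^I).$$
Taking expectations gives $\mathbb E\phi=\sum_{|I|\le j}w_I\phi(x^I)$. The weights $w_I$ do not depend on $\phi$, and $|w_I|\le\sum_H2^{-|H|}\le(3/2)^k$. Set $Q(x^I)=2^kw_I$ for $|I|\le j$, and $Q=0$ elsewhere. This satisfies (10).

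Let $\psi(x)=3^{-k}(Q(x)+Q(-x))$. The two terms have disjoint supports, so $|\psi|\le1$ and $\psi(x)\operatorname{Maj}(x)=3^{-k}(Q(x)-Q(-x))$. By (10), $\mathbb E\psi=2\cdot3^{-k}$, and both $\psi-\mathbb E\psi$ and $\psi\operatorname{Maj}$ are orthogonal to all polynomials of degree at most $j$.

Take $n=d$. For a set $S$ of $k$ coordinates, define
$$f_S(x)=\operatorname{Maj}(x_S),\qquad a_S(x)=a_0+\lambda\Delta\psi(x_S),\qquad\mu_S(x)=\Delta\psi(x_S)f_S(x).$$
Put $\bar a=a_0+\lambda\Delta\mathbb E\psi$ and $\bar\mu=0$. Condition 1 of Lemma 3 holds, and condition 3 follows from $\langle f_S,\mu_S\rangle=2\Delta3^{-k}\ge4\varepsilon$.

The Fourier expansions of $a_S-\bar a$ and $\mu_S$ involve only subsets of $S$ of size greater than $j$. So the inner products in condition 2 vanish whenever $|S\cap S'|\le j$.

To obtain many such sets, we use the design of Nisan and Wigderson (1994). Choose a prime $q\in(d/(2k),d/k]$. Since $\varepsilon\ge1/d$, we have $k\le\log_3d$, so $q\ge\sqrt d\ge k$ for large $d$. Identify $\{1,\dots,k\}\times\mathbb F_q$ with a set of coordinates. The graphs of the polynomials of degree at most $j$ over $\mathbb F_q$ give $M=q^{j+1}$ sets of size $k$, with pairwise intersections at most $j$.

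We have $d^{k/4}\le M\le d^k$. Maximality of $k$ gives $1/\varepsilon\le18\cdot3^k/\Delta$. Thus $100/\varepsilon^2\le M\le2^{d/4}$ for large $d$. Lemma 3 gives complexity at least $d^{k/16}=d^{\Omega(\log(1/\varepsilon))}$.

### D.4 The lower bound in case 3

If $\mathcal A$ is not affine, it either contains three noncollinear points, or has at least two points and lies on a line $a=a_0$. The relative interior of its convex hull is dense in the hull, so it contains a point $(a_0,m_0)$ with $m_0>0$. In either case the hull contains a segment
$$\{(a_0,m):|m-m_0|\le\Delta\},\qquad0<\Delta\le m_0/2.$$

Let $n$ be the largest even integer not exceeding $\min\{\sqrt d,\ m_0^2/(64\varepsilon^2)\}$. It is as large as we wish when $d$ is large and $\varepsilon_0$ is small. As in Daniely (2016) and Diakonikolas and Kane (2022), we turn polynomial thresholds into halfspaces by embedding. Map $x\in\{1,-1\}^n$ to the list of all $x_i$ and all $x_ix_j$ with $i<j$, padded with zeros to length $d$. For $s\in\{1,-1\}^n$, the function
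$$f_s(x)=\operatorname{sign}\big((s\cdot x)^2-1\big)=1-2\cdot1_{s\cdot x=0}$$
is then a halfspace.

Put $\rho=\Delta/4$, and let $\Theta$ be the set of $\vartheta\in[-\pi,\pi]$ at distance at least $\rho$ from $\frac\pi2\mathbb Z$. Define
$$\psi_s(x)=\frac1{2\pi}\int_\Theta e^{\mathrm i\vartheta\,s\cdot x}\,\mathrm d\vartheta,\qquad\mu_s=m_0(1-2\psi_s),\qquad a_s=\bar a=a_0,\qquad\bar\mu=m_0.$$
The function $\psi_s$ is real because $\Theta$ is symmetric. We check the three conditions of Lemma 3.

*Condition 1.* The integral over all of $[-\pi,\pi]$ would give $1_{s\cdot x=0}$, and the omitted set has length $8\rho$. Hence $|\psi_s-1_{s\cdot x=0}|\le2\rho$, and so $|f_s\mu_s-m_0|\le4\rho m_0\le\Delta$.

*Condition 2.* Let $s,s'$ have Hamming distance $H\in[n/4,3n/4]$. For $\vartheta,\vartheta'\in\Theta$,
$$\mathbb E\,e^{\mathrm i(\vartheta s+\vartheta's')\cdot X}=\cos^{n-H}(\vartheta+\vartheta')\,\cos^H(\vartheta-\vartheta').$$
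The two arguments sum to $2\vartheta$, which is at distance at least $2\rho$ from $\pi\mathbb Z$. One of them is therefore at distance at least $\rho$ from $\pi\mathbb Z$. Integrating,
$$|\langle\mu_s-\bar\mu,\mu_{s'}-\bar\mu\rangle|\le4(\cos\rho)^{n/4}.$$
Two random vectors violate the distance requirement with probability at most $2e^{-n/8}$. For a small constant $0<c\le1/17$, a union bound thus gives $M=\lfloor e^{cn}\rfloor\le2^{n/4}$ vectors with all distances in $[n/4,3n/4]$. Decreasing $c$ if necessary, $4(\cos\rho)^{n/4}\le1/(2M)$ for large $n$.

*Condition 3.* We have $|\mathbb E\psi_s|\le(\cos\rho)^n$ and $\Pr(s\cdot X=0)\ge(2n)^{-1/2}$. Also $\mu_s\le-m_0/2$ where $s\cdot x=0$. For large $n$,
$$\langle f_s,\mu_s\rangle=\mathbb E\mu_s-2\,\mathbb E[\mu_s1_{s\cdot X=0}]\ge m_0-2(\cos\rho)^n+\frac{m_0}{\sqrt{2n}}\ge m_0+\frac{m_0}{2\sqrt n}.$$

Apply Lemma 3 with accuracy $\varepsilon'=m_0/(8\sqrt n)\ge\varepsilon$, noting that $M\ge100/\varepsilon'^2$ for large $n$. The complexity is $2^{\Omega(n)}$, as claimed. ∎

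## E Relation to discarding and random relabeling

We prove Corollary 1. Random relabeling sends a point $(a,m)$ to $(0,m)$. Conditioning on $Y\ne0$ sends it to $(0,m/(1-a))$. Under the respective assumption, choose two points $(a_1,m_1),(a_2,m_2)\in\mathcal A$ with distinct images and $m_1>0$. Their images form a model $\mathcal A'$ in case 3.

Let $P'$ follow $\mathcal A'$ with $f$. At each $x$, replace its point of $\mathcal A'$ by the chosen preimage $(a(x),m(x))\in\mathcal A$. To obtain a distribution $P$, it remains to choose the input distribution.

For relabeling, keep the input distribution of $P'$. Then relabeling $P$ gives $P'$, and by (4) the difference $R(h)-R(f)$ is the same under both.

For discarding, give $x$ probability proportional to $P'(x)/(1-a(x))$. Then conditioning $P$ on $Y\ne0$ gives $P'$. The risks satisfy $R_P=(1-\alpha)R_{P'}$, where $1-\alpha\ge\min(1-a_1,1-a_2)>0$.

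In both cases $P$ follows $\mathcal A$ with $f$. A learner of the stated kind for $\mathcal A$ is therefore an SQ learner for $\mathcal A'$ with accuracy $O(\varepsilon)$, and case 3 of Theorem 2 applies. ∎
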